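# Polyhedral control Lyapunov functions for linear model predictive control: sharp facet bounds and the trade-off with the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a polyhedral control Lyapunov function (PCLF), linear model predictive control of any horizon can cover the maximal controllable set scaled by $1-\epsilon$. The price is one online inequality per facet. We determine the worst-case growth of this price for a fixed system of order $n$, with separate polytopic state and input constraints and a controllable set that is a neighbourhood of the origin. For $n=2$, $O(\log(1/\epsilon))$ facets suffice. For $n\ge3$, $O(\epsilon^{-(n-2)/2})$ facets suffice, which is one dimension better than for general convex bodies. Both bounds are attained. For every controllable single-input plant of order $n\ge3$, with zero in the interior of the input range, and every $\sigma\in(0,(n-2)/2]$, we construct state constraints under which horizon $N$ requires $\Theta(1+2^{-N}\epsilon^{-\sigma})$ facets. For $N=0$, a lower bound with any smaller exponent survives all sufficiently small perturbations of the data. If the constraints couple state and input, the gain of one dimension can be lost.

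## 1. Introduction

In model predictive control (MPC) with a stabilizing terminal constraint, the domain of attraction (DoA) consists of the states that can reach the terminal set within the horizon $N$ [2]. It can be enlarged through the horizon or through the terminal set. Grammatico and Pannocchia [1] take the second route to its limit. They describe the maximal controllable set as a level set $\{x\mid Fx\le\mathbf 1\}$ of a polyhedral control Lyapunov function (PCLF). This yields quadratic programs (QPs) whose guaranteed DoA does not depend on $N$.

The maximal controllable set need not be a polytope. As a footnote of [1] explains, it is only matched within a tolerance $\epsilon$. The matrix $F$ depends on $\epsilon$, and each of its rows is a constraint of the QP. How many rows are needed, and how many does one more step of horizon save?

This paper gives the following answers for a fixed system with separate polytopic state and input constraints, whose controllable set is a neighbourhood of the origin.

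(i) The required number of rows is $O(\log(1/\epsilon))$ for $n=2$ and $O(\epsilon^{-(n-2)/2})$ for $n\ge3$. It is enough to prune the output of the standard set recursion, in any order. Neither bound can be improved in general.

(ii) Let $n\ge3$ and $0<\sigma\le(n-2)/2$. Every controllable single-input plant with zero in the interior of its input range admits a state polytope for which the least number of rows is $\Theta(1+2^{-N}\epsilon^{-\sigma})$, uniformly in $N$ and $\epsilon$.

(iii) For $N=0$, every exponent below $(n-2)/2$ is a lower bound on a nonempty open set of data.

Contractive polytopes are known to approximate the maximal set arbitrarily well [3]. Geometric convergence of the set recursion was proved by Cwikel and Gutman [4], by Schulze Darup and Cannon [5] for contractive sets, and by Liu and Ozay [6] in the presence of disturbances. These results count iterations, and worst-case estimates for the number of facets are exponential in that count [7]. The best general facet bound of which we are aware is $O(\epsilon^{-(n-1)/2})$. It comes from the approximation of arbitrary convex bodies [8, 9] and ignores the dynamics.

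Other work fixes the complexity in advance [10, 11] or avoids facets through implicit representations [12]. Known negative results concern different questions, such as verifying invariance [13] or Lyapunov functions of switched systems [14]. The sharp dependence on $\epsilon$ for a fixed constrained system does not appear to have been determined.

We borrow three ideas. Lemma 3 is a version of the contraction arguments in [4, 5, 6]. Lemma 9 uses Dudley's device of adding the unit normal to a boundary point [8]. The lower bounds use series of iterated tent maps, which include the parabola [15, 16]. Folding by linear inequalities is familiar from [17], and chaotic solutions of dynamic linear programs from [18]. The gain of one dimension comes from Lemma 6, which places the facet normals in a sequence of hyperplanes whose influence decays geometrically.

Section 2 states the problem and collects preliminaries. Section 3 constructs the PCLF, and Section 4 proves the upper and lower bounds. Section 5 discusses implementation, Section 6 gives examples, and Section 7 concludes.

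**Notation.** Polytopes are compact and convex, and $\mathbb N$ includes $0$. The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $h_S(q)\doteq\max_{x\in S}q^\top x$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system and its constraints, but not on accuracies, horizons or iteration counts.

## 2. Problem statement and technical background

Consider the system
$$x^+=Ax+Bu,\qquad x\in\mathbb X\subset\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^m,\tag{1}$$
where $n\ge2$ and $\mathbb X,\mathbb U$ are polytopes with $0\in\operatorname{int}\mathbb X$ and $0\in\mathbb U$. As in [1], the origin may lie on the boundary of $\mathbb U$. The maximal controllable set $\mathcal X_\infty$ consists of the initial states of admissible trajectories that converge to the origin.

**Assumption 1.** $0\in\operatorname{int}\mathcal X_\infty$.

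Let $\mathcal C$ be the set of initial states of all infinite admissible trajectories. It is compact and convex. It is also the closure of $\mathcal X_\infty$; see [19], or Lemma 5 for the present assumptions.

### 2.1. Preliminaries on contractive polytopes

For $\lambda\in(0,1]$ define
$$T_\lambda(S)\doteq\{x\in\mathbb X\mid \exists u\in\mathbb U:\ Ax+Bu\in\lambda S\},\qquad T\doteq T_1 .$$
These maps are monotone and preserve convexity and polytopes, and $T(\mathcal C)=\mathcal C$. Let $S,S'$ contain the origin, and let $t,t'\ge0$ with $t+t'\le1$. Combining trajectories gives
$$tT_\lambda^k(S)+t'T_\lambda^k(S')\subseteq T_\lambda^k(tS+t'S'),\qquad \lambda^kT^k(S)\subseteq T^k_\lambda(S).\tag{2}$$

A set $S$ is *$\lambda$-contractive* if $S\subseteq T_\lambda(S)$. A *contractive polytope* is a polytope $P=\{x\mid Fx\le\mathbf 1\}$ that is $\lambda$-contractive for some $\lambda<1$. It lies in $\mathcal X_\infty$, and its PCLF is $V_p(x)=(\max_iF_ix)^2$.

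**Lemma 2.** *A contractive polytope exists.*

*Proof.* Take a polytope $\Omega$ with $0\in\operatorname{int}\Omega$ and $2\Omega\subseteq\mathcal X_\infty$. Steering its finitely many vertices shows that $2\Omega\subseteq T^M(\Omega)$ for some $M\ge1$. By (2), $\Omega\subseteq T_{\lambda_0}^M(\Omega)$ for $\lambda_0=2^{-1/M}$. The convex hull of $T_{\lambda_0}(\Omega),\dots,T^M_{\lambda_0}(\Omega)$ therefore contains $\Omega$ and is $\lambda_0$-contractive. ∎

Fix such a polytope $P_0$, with rate $\lambda_0$, and set $\lambda_1\doteq\sqrt{\lambda_0}$. Choose $\theta\in(0,1/2]$ with $\theta\mathbb X\subseteq P_0$, and an integer $L$ with $\lambda_1^L\le\theta/2$. Put
$$\kappa\doteq\frac{1-\theta}{1-\theta/2}\in(0,1),\qquad\rho\doteq\kappa^{1/L}.$$

**Lemma 3.** *Let $\lambda\in[\lambda_1,1]$ and $\delta\in[0,1-\theta]$, and let $S\supseteq P_0$ be convex. For all $k\in\mathbb N$,*
$$\big(1-\kappa^{\lfloor k/L\rfloor}\delta\big)T_\lambda^k(S)\subseteq T_\lambda^k\big((1-\delta)S\big).$$

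*Proof.* We have $P_0\subseteq T_\lambda(\lambda_1P_0)$. Hence (2) gives $T_\lambda^L(\frac\theta2S)\supseteq P_0\supseteq\theta T^L_\lambda(S)$. With $t=\delta/(1-\theta/2)$, write $(1-\delta)S=(1-t)S+t\frac\theta2S$. Then
$$T_\lambda^L((1-\delta)S)\supseteq(1-t+t\theta)T_\lambda^L(S)=(1-\kappa\delta)T_\lambda^L(S).$$
Since $T_\lambda^L(S)\supseteq P_0$, this can be repeated $\lfloor k/L\rfloor$ times. The remaining steps follow from (2). ∎

### 2.2. Finite-horizon formulation

Let $\ell$ be a positive definite quadratic stage cost and $P$ a contractive polytope with rate $\lambda$. The first controller of [1] minimizes
$$\beta V_p(x(N))+\sum_{k=0}^{N-1}\ell(x(k),u(k))\tag{3}$$
subject to (1) and $x(N)\in P$. Its feasible set is $T^N(P)$.

If $\beta\ge(1-\lambda^2)^{-1}\max_{\mathbb X\times\mathbb U}\ell$, scaling the inputs used on $\partial P$ shows that $\beta V_p$ can be decreased by at least the stage cost on $P$. For $N\ge1$, the usual stability argument [1, 2] then identifies $T^N(P)$ with the DoA.

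**Definition 4.** For $N\in\mathbb N$ and $\epsilon\in(0,1)$, let $r_N(\epsilon)$ be the least number of facets of a contractive polytope $P$ such that $(1-\epsilon)\mathcal C\subseteq T^N(P)$.

Thus $r_0(\epsilon)$ is the number of rows needed when the level set itself must approximate $\mathcal C$, as in [1].

## 3. Proposed PCLF construction

For $0<\eta\le(1-\lambda_1)/2$, set
$$\lambda\doteq1-2\eta,\qquad K\doteq L\lceil\log\eta/\log\kappa\rceil,\qquad S_k\doteq T_\lambda^k(P_0).$$
The $S_k$ form an increasing sequence of $\lambda$-contractive polytopes. We first describe $S_K$ and then prune its facets.

### 3.1. Structure of the set recursion

**Lemma 5.** *There is $\delta\in[0,1-\theta]$ with $\delta\le C\eta$ and $(1-\delta)\mathcal C\subseteq S_K$.*

*Proof.* Let $\delta_j$ be the least $\delta\ge0$ with $(1-\delta)\mathcal C\subseteq S_{jL}$. Then $\delta_j\le1-\theta$. By (2) and Lemma 3,
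$$S_{(j+1)L}\supseteq\lambda^LT^L((1-\delta_j)\mathcal C)\supseteq\lambda^L(1-\kappa\delta_j)\mathcal C .$$
So $\delta_{j+1}\le\kappa\delta_j+2L\eta$, and $\delta_j\le\kappa^j+2L\eta/(1-\kappa)$. Take $j=K/L$. ∎

Put $\bar A\doteq A/\lambda$, $W\doteq-B\mathbb U/\lambda$ and $Z_k\doteq\sum_{j=0}^{k-1}\bar A^jW$, with $Z_0=\{0\}$. Then
$$T_\lambda(S)=\{x\in\mathbb X\mid\bar Ax\in S+W\},\qquad\bar A^kT_\lambda^k(S)\subseteq S+Z_k.\tag{4}$$

Let $\mathcal V$ be the set of differences of distinct vertices of $B\mathbb U$. Let $\mathcal H$ consist of the hyperplanes $v^\perp$, $v\in\mathcal V$, together with one linear hyperplane containing each facet normal of $\mathbb X$ and of $P_0$. This finite family does not depend on $\eta$.

**Lemma 6.** *Let $f$ be an outer facet normal of $S_K$. There are $k\in\{0,\dots,K\}$, $H\in\mathcal H$ and $q\in H$ such that*
$$f=(\bar A^k)^\top q,\qquad h_{S_K}(f)=h_{S_{K-k}}(q)+h_{Z_k}(q).\tag{5}$$
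*If $h_{S_K}(f)=1$, then $\|q\|\le C_1\rho^k$, where $C_1$ does not depend on $\eta$.*

*Proof.* We prove (5) for all $K\in\mathbb N$ by induction, with $\lambda$ fixed. For $K=0$ take $k=0$.

For $K\ge1$, the set $S_K$ is defined by the inequalities of $\mathbb X$ and by
$$p^\top\bar Ax\le h_{S_{K-1}}(p)+h_W(p),$$
where $p$ ranges over the facet normals of $S_{K-1}+W$. Since $S_K$ has full dimension, each of its facet inequalities is a positive multiple of one of these. If it comes from $\mathbb X$, take $k=0$. Otherwise, after scaling $p$, we have $f=\bar A^\top p$ and $h_{S_K}(f)=h_{S_{K-1}}(p)+h_W(p)$.

The face of $S_{K-1}+W$ exposed by $p$ is the sum of the faces exposed in the two summands. If the face of $W$ is not a point, then $p\perp v$ for some $v\in\mathcal V$, and we take $k=1$, $q=p$.

If it is a point, then $p$ is a facet normal of $S_{K-1}$. By induction $p=(\bar A^j)^\top q$, with the corresponding identity (5). Since $h_W(p)=h_{\bar A^jW}(q)$, (5) holds for $f$ with $k=j+1$.

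For the last claim, Lemma 3 gives $(1-\frac12\kappa^{\lfloor k/L\rfloor})S_K\subseteq T_\lambda^k(\frac12S_{K-k})$. Apply $\bar A^k$ and use (4) and (5):
$$1-\tfrac12\kappa^{\lfloor k/L\rfloor}\le\tfrac12h_{S_{K-k}}(q)+h_{Z_k}(q)=1-\tfrac12h_{S_{K-k}}(q).$$
Therefore $c\|q\|\le h_{P_0}(q)\le h_{S_{K-k}}(q)\le\rho^k/\kappa$. ∎

**Remark 7.** Inequalities whose normals lie in a common hyperplane define a cylinder over a set of dimension at most $n-1$. Thus $S_K$ is an intersection of $O(\log(1/\eta))$ such cylinders, however many facets it has. The matrix $A$ need not be invertible.

### 3.2. Pruning rule

Write $S_K=\{x\mid f^\top x\le1,\ f\in\mathcal F\}$ without redundant rows. Go through $\mathcal F$ once, in any order. *Keep* $f$ if there is a point $x$, called its *witness*, such that
$$x\in S_K,\qquad f^\top x=1,\qquad f'^\top x<1-\eta\ \text{ for all previously kept }f'.\tag{6}$$
Define $P_\eta\doteq\{x\mid f^\top x\le1-\eta\text{ for all kept }f\}$.

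**Proposition 8.** *We have $(1-\eta)S_K\subseteq P_\eta\subseteq S_K$, and $P_\eta$ is $(1-\eta)$-contractive.*

*Proof.* The first inclusion is immediate. Each $x\in\partial S_K$ lies on a facet. Whether or not that facet is kept, some kept $f'$ satisfies $f'^\top x\ge1-\eta$. Hence $tx\notin P_\eta$ for $t>1$, which gives the second inclusion. Every point of $S_K$ has an admissible successor in $\lambda S_K\subseteq(1-\eta)^2S_K\subseteq(1-\eta)P_\eta$. ∎

## 4. Complexity analysis

### 4.1. Upper bounds

**Lemma 9.** *The number of kept rows is at most $C\log(1/\eta)$ if $n=2$, and at most $C\eta^{-(n-2)/2}$ if $n\ge3$.*

*Proof.* For $n=2$, each $H\in\mathcal H$ is a line. By Lemma 6, $S_K$ then has at most $2|\mathcal H|(K+1)$ facets.

Let $n\ge3$. For $k\le K$ and $H\in\mathcal H$, let $\pi$ be the orthogonal projection onto $H$, and let $\Gamma_{k,H}$ be the boundary in $H$ of
$$\pi S_{K-k}+(\mathbb B\cap H).$$
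This convex body is enclosed by an $(n-2)$-dimensional sphere whose radius depends only on $\mathbb X$. The nearest-point map sends that sphere onto $\Gamma_{k,H}$ and is nonexpansive. Hence $\Gamma_{k,H}$ can be partitioned into at most $C(1+t_k^{-(n-2)})$ cells of diameter at most
$$t_k\doteq\big(\eta/(C_1\rho^k)\big)^{1/2}.$$

Consider a kept row $f$ with witness $x$. Choose $k,H,q$ by Lemma 6 and put $\nu=q/\|q\|$. By (4), $\bar A^kx=y+z$ with $y\in S_{K-k}$ and $z\in Z_k$. Since $f^\top x=1$, (5) shows that $y$ and $z$ maximize $q$ over these sets. In particular $\pi y+\nu\in\Gamma_{k,H}$. Label $f$ by

- the pair $(k,H)$;
- the signs, in $\{-,0,+\}$, of $q^\top\bar A^jv$ for $0\le j<k$ and $v\in\mathcal V$;
- the cell containing $\pi y+\nu$.

Suppose that an earlier kept row $f'$ has the same label, and mark its objects with primes. The signs determine the face of each $\bar A^jW$ exposed by $q$, and hence that of $Z_k$. So $q'^\top z=q'^\top z'$. Using also $\nu^\top(y'-y)\le0$ and $\nu,\nu'\in H$, we get
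$$\begin{aligned}1-f'^\top x=q'^\top(y'-y)&\le\|q'\|\,(\nu'-\nu)^\top(\pi y'-\pi y)\\&\le\tfrac14\|q'\|\,\big\|(\pi y'+\nu')-(\pi y+\nu)\big\|^2\le\eta/4 .\end{aligned}$$
This contradicts (6), so the labels are distinct.

A family of $k|\mathcal V|$ linear forms on $\mathbb R^n$ has at most $C(k+1)^n$ sign vectors. The number of labels is therefore at most
$$C\sum_{k=0}^K(k+1)^n\Big(1+(\rho^k/\eta)^{(n-2)/2}\Big)\le C(K+1)^{n+1}+C\eta^{-(n-2)/2}.$$
The claim follows from $K\le C\log(1/\eta)$. ∎

**Theorem 10 (upper bound).** *Under Assumption 1, for all $N\in\mathbb N$ and $\epsilon\in(0,1)$,*
$$r_N(\epsilon)\le\begin{cases}C\log(2+\rho^N/\epsilon),&n=2,\\[2pt] C(1+\rho^N/\epsilon)^{(n-2)/2},&n\ge3.\end{cases}$$
*The bound is met by $P_\eta$ with $\eta=c\min\{1,\epsilon\rho^{-N}\}$.*

*Proof.* Take $c$ small. By Lemma 5 and Proposition 8, $(1-\delta)\mathcal C\subseteq P_\eta$ with $\delta\le C\eta\le1-\theta$. Lemma 3, with rate $1$ and $S=\mathcal C$, gives
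$$T^N(P_\eta)\supseteq(1-\kappa^{\lfloor N/L\rfloor}\delta)\mathcal C\supseteq(1-\epsilon)\mathcal C .$$
Lemma 9 bounds the number of facets. ∎

### 4.2. Sharpness and the trade-off with the horizon

Let $d\doteq n-2\ge1$ and $0<\sigma\le d/2$. Put
$$a\doteq2^{1/\sigma},\qquad w\doteq a^{-d}\le\tfrac14,\qquad\bar s\doteq\frac1{a-1},\qquad\tau(t)\doteq2|t|-1 .$$
We use the state $x=(\zeta_0,\xi,s)$, where $\xi=(\zeta_1,\dots,\zeta_d)$, and the system
$$\zeta_i^+=\zeta_{i+1}\quad(0\le i<d),\qquad\zeta_d^+=u,\qquad s^+=as-u.\tag{7}$$
The state polytope has $2n-1$ facets:
$$\mathbb X=\{x\mid\tau(\zeta_0)\le\zeta_d\le1,\ \ |\zeta_i|\le1\ (0<i<d),\ \ |s|\le\bar s\}.\tag{8}$$
The input constraint $\mathbb U=[-1,1]$ is implied by $x^+\in\mathbb X$.

Up to scaling, the only left eigenvectors of the state matrix are the coordinates $\zeta_d$ and $s$. Both are driven by $u$. So (7) is controllable, and Assumption 1 holds.

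On $[-1,1]$, with $\tau^j$ the $j$th iterate of $\tau$, define
$$g\doteq\sum_{j\ge1}w^{j-1}\tau^j,\qquad g_J\doteq\sum_{j=1}^Jw^{j-1}\tau^j+\frac{w^J}{1-w},\qquad\psi(t)\doteq t+wg(t).$$
Then $g=\psi\circ\tau$, $g_{J+1}=\tau+w\,g_J\circ\tau$ and $-g_0\le g\le g_{J+1}\le g_J\le g_0$. The *nodes of level $J$* divide $[-1,1]$ into $2^J$ equal intervals.

**Lemma 11.**

(a) *The function $g_J$ is affine between consecutive nodes of level $J$. The difference $g_J-g$ is at most $3w^J$, vanishes at these nodes, and equals $2w^J$ midway between consecutive ones.*

(b) *The functions $g_J$ and $g$ are convex and $4$-Lipschitz, and $g$ is strictly convex.*

(c) *The function $\psi$ is strictly increasing, with slope at least some $\mu>0$ on $[-7/8,1]$.*

*Proof.* (a) Each $\tau^j$, $j\le J$, is affine on the intervals of level $J$, and $\tau^J$ maps each of them onto $[-1,1]$. Now use $g_J-g=w^J(g_0-g\circ\tau^J)$, together with $g(\pm1)=g_0\le4/3$ and $g(0)=g_0-2$.

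(b) The Lipschitz constants are at most $\sum_{j\ge1}w^{j-1}2^j\le4$. Hence $t+wg_J(t)$ is nondecreasing. If $g_J$ is convex, composing this function with $\tau$ shows that $g_{J+1}$ is convex. So all $g_J$ and their limit $g$ are convex. By (a), $g$ is affine on no interval.

(c) For $w<1/4$ the slope is at least $1-4w$. For $w=1/4$, the unique bounded solution of $g=\tau+w\,g\circ\tau$ is $g(t)=2t^2-2/3$, and $\psi'(t)=1+t$. ∎

Put $J_i(k)\doteq\lfloor(k+d-i)/d\rfloor$ and define
$$G(\xi)\doteq\sum_{i=1}^da^{-i}g(\zeta_i),\qquad G_k(\xi)\doteq\sum_{i=1}^da^{-i}g_{J_i(k)}(\zeta_i),\qquad E(x)\doteq s-G(\xi).$$
Note that $-\bar s\le G\le G_{k+1}\le G_k\le\bar s$.

**Lemma 12.** *For (7)–(8), $\mathcal C=\{x\in\mathbb X\mid s\ge G(\xi)\}$. The polytopes $Y_k\doteq\{x\in\mathbb X\mid s\ge G_k(\xi)\}$ satisfy $Y_k\subseteq Y_{k+1}\subseteq T(Y_k)$, and $Y_k$ has at most $C2^k$ faces in total.*

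*Proof.* Substitution in (7) gives
$$E(x^+)=aE(x)-\big[\psi(u)-\psi(\tau(\zeta_1))\big].\tag{9}$$
If $x^+\in\mathbb X$, then $u\ge\tau(\zeta_1)$ and the bracket is nonnegative. A negative value of $E$ would therefore diverge, so $E\ge0$ on $\mathcal C$.

Conversely, let $x\in\mathbb X$ with $E(x)\ge0$, and apply
$$u=\max\{\tau(\zeta_1),\,as-\bar s\}\le1 .$$
Then $s^+\le\bar s$, and either $E(x^+)=aE(x)$ or $s^+=\bar s$. In both cases $x^+\in\mathbb X$ and $E(x^+)\ge0$. This identifies $\mathcal C$.

We have $J_{i+1}(k+1)=J_i(k)$ and $J_1(k+1)=J_d(k)+1$. Hence $u=\tau(\zeta_1)$ gives $s^+-G_k(\xi^+)=a(s-G_{k+1}(\xi))$. The same feedback thus maps $Y_{k+1}$ into $Y_k$.

Since $\sum_iJ_i(k)=k$, the function $G_k$ is affine on each of $2^k$ boxes. So $Y_k$ is a union of $2^k$ polytopes, each with a bounded number of faces. Every face of $Y_k$ has the same affine hull as a face of one of them. ∎

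For example, $n=3$ and $\sigma=1/2$ give the parabolic boundary $s=\zeta_1^2/2-1/6$.

**Lemma 13.** *Let a polytope $P'\subset\mathbb R^{d+1}$ be described by $r$ inequalities, and let $\delta>0$. Suppose that $s\ge G(\xi)$ for all $(\xi,s)\in P'$ with $\|\xi\|_\infty\le1$. Suppose also that, whenever $\|\xi\|_\infty\le3/4$, some point of $P'$ is within $\delta$ of $(\xi,G(\xi))$ in the maximum norm. Then $r\ge c\delta^{-\sigma}$.*

*Proof.* We may assume that $\delta$ is small. On its domain, $\varphi(\xi)\doteq\min\{s\mid(\xi,s)\in P'\}$ is a maximum of at most $r$ affine functions.

For $\|\xi\|_\infty\le1/2$, apply the hypothesis at the points $\xi+2\delta v$, $v\in\{\pm1\}^d$. The resulting points of $P'$ lie over all $2^d$ open orthants around $\xi$, so one of their convex combinations lies over $\xi$. Hence, for some constant $C_2$,
$$G\le\varphi\le G+C_2\delta\qquad\text{on }[-\tfrac12,\tfrac12]^d.\tag{10}$$

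Let $J$ be the largest integer with $2w^{J+1}>C_2\delta$. This cube contains at least $2^{(J-1)d}$ points all of whose coordinates are nodes of level $J$. At these points $G=G_{Jd}$.

Suppose that one affine piece of $\varphi$ is active at two of them. Since $G_{Jd}$ is convex, $\varphi\ge G_{Jd}$ on the segment joining them. Somewhere on that segment a coordinate is midway between consecutive nodes. There $G_{Jd}-G\ge2w^{J+1}$ by Lemma 11(a), contradicting (10).

Thus $r\ge2^{(J-1)d}=w^{-(J-1)\sigma}\ge c\delta^{-\sigma}$. ∎

**Theorem 14 (exact trade-off).** *Let $n\ge3$ and $m=1$, let $(A,B)$ be controllable, and let $0\in\operatorname{int}\mathbb U$. For every $\sigma\in(0,(n-2)/2]$ there is a state polytope with $2n-1$ facets such that Assumption 1 holds and*
$$c\,(1+2^{-N}\epsilon^{-\sigma})\le r_N(\epsilon)\le C\,(1+2^{-N}\epsilon^{-\sigma})\qquad\forall N\in\mathbb N,\ \epsilon\in(0,1).$$

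*Proof.* (*Reduction.*) By the controller canonical form, a substitution $x=\Theta\hat x$, $u=\hat u+\hat K\hat x$, with $\Theta$ invertible, turns the plant into (7). Take as state polytope the image of (8) under $t\Theta$. For small $t>0$, every input that connects two of its points lies in $\operatorname{int}\mathbb U$. The admissible trajectories then correspond linearly to those of (7)–(8), and it suffices to treat that system.

(*Upper bound.*) The function $E$ is concave, and $E(0)>0$. Hence $E\ge tE(0)$ on $(1-t)\mathcal C$ for $t\in[0,1]$. Since $G_k-G\le Ca^{-k}$, there is $C_3$ such that $(1-t)\mathcal C\subseteq Y_k$ whenever $C_3a^{-k}\le t\le1$.

Put $t=\epsilon/2$, and take the least $k\in\mathbb N$ with $C_3a^{-k}\le1/2$ and $C_3a^{-k-N}\le t$. As $2=a^\sigma$, we have $2^k\le C(1+2^{-N}\epsilon^{-\sigma})$. Let
$$P\doteq(1-t)Y_k+tP_0 .$$
It contains the origin in its interior. By (2), it can be mapped in one step into $(1-t)Y_k+t\lambda_0P_0\subset\operatorname{int}P$, so it is contractive. Also $T^N(P)\supseteq(1-t)Y_{k+N}\supseteq(1-\epsilon)\mathcal C$. Each facet of $P$ is a sum of faces of its two summands, so there are at most $C2^k$ facets.

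(*Lower bound.*) Let $P\subseteq\mathcal C$ be a polytope with $(1-\epsilon)\mathcal C\subseteq T^N(P)$. We may assume that $a^N\epsilon$ is small, since otherwise the bound is trivial.

Fix $\bar\xi\in[-\frac34,\frac34]^d$ and a sign. Define
$$(\bar\zeta_{N+1},\dots,\bar\zeta_{N+d})=\bar\xi,\qquad\bar\zeta_N=\pm\frac{1+\bar\zeta_{N+d}}2,\qquad\bar\zeta_k=\frac{1+\bar\zeta_{k+d}}2\quad(k=N-1,\dots,0).$$
All these numbers lie in $[-7/8,1]$, and $\tau(\bar\zeta_k)=\bar\zeta_{k+d}$ for $0\le k\le N$. The point
$$\bar x=\big(\bar\zeta_0,\dots,\bar\zeta_d,\,G(\bar\zeta_1,\dots,\bar\zeta_d)\big)$$
belongs to $\mathcal C$. So there is an admissible trajectory $x(k)=(\zeta_k,\dots,\zeta_{k+d},s_k)$ from $(1-\epsilon)\bar x$ to a point $x(N)\in P$. It stays in $\mathcal C$, and $E(x(0))\le C\epsilon$. By (9), for $1\le k\le N$,
$$0\le E(x(k))\le Ca^k\epsilon,\qquad\psi(\zeta_{k+d})-\psi(\tau(\zeta_k))\le Ca^k\epsilon.\tag{11}$$

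Put $\Delta_k=|\zeta_k-\bar\zeta_k|$, so that $\Delta_k\le\epsilon$ for $k\le d$. On one side, $\zeta_{k+d}\ge\tau(\zeta_k)\ge\bar\zeta_{k+d}-2\Delta_k$. On the other side, the number $\bar\zeta_{k+d}+2\Delta_k$ is at least $\max\{\tau(\zeta_k),-7/8\}$. By (11) and Lemma 11(c), $\zeta_{k+d}$ exceeds it by at most $Ca^k\epsilon/\mu$. Therefore
$$\Delta_{k+d}\le2\Delta_k+Ca^k\epsilon\qquad(1\le k\le N).$$
Since $a^d\ge4$, it follows that $\Delta_k\le Ca^k\epsilon$ for all $k\le N+d$. With (11), this places $x(N)$ within $Ca^N\epsilon$ of $(\bar\zeta_N,\bar\xi,G(\bar\xi))$.

Because $|\bar\zeta_N|\ge1/8$, the two choices of sign give points of $P$ on opposite sides of the hyperplane where the first coordinate vanishes. By convexity, the slice $P'=\{(\xi,s)\mid(0,\xi,s)\in P\}$ satisfies Lemma 13 with $\delta=Ca^N\epsilon$. Thus $P$ has at least $c(a^N\epsilon)^{-\sigma}=c2^{-N}\epsilon^{-\sigma}$ facets. ∎

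### 4.3. Persistence under perturbations

The formula for $\mathcal C$ relies on exact data. Polynomial growth of the facet count does not.

**Theorem 15 (open sets of data).** *Take the data constructed in Theorem 14, and let $0<\sigma'<\sigma$. Every sufficiently small perturbation of $A$, $B$ and the inequalities defining $\mathbb X$ and $\mathbb U$ satisfies $r_0(\epsilon)\ge c\epsilon^{-\sigma'}$ for all $\epsilon\in(0,1)$.*

*Proof.* We construct many boundary points whose pairwise midpoints lie well inside the set. Choose an integer $M\ge2$ and $\tilde a>a$ with $(1-1/M)\log2\ge\sigma'\log\tilde a$.

(*Reduction.*) The substitution leading to (7) can be chosen continuously in $(A,B)$, and the input constraint remains inactive. So we may keep (7), with a free input, and perturb only the coefficients of (8), by at most a small $\gamma$. Denote the perturbed sets by $\mathbb X'$ and $\mathcal C'$.

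Write $y=(\xi,s)$, and define
$$\Pi x\doteq\big(\zeta_0,\dots,\zeta_{d-1},(s+\zeta_d)/a\big).$$
A state $x^+$ is a successor of $(\zeta_0,y)$ exactly when $\Pi x^+=y$. The kernel of $\Pi$ is spanned by $(0,b)$, where $b=(0,\dots,0,1,-1)\in\mathbb R^{d+1}$. With $D'\doteq\Pi\mathcal C'$,
$$\mathcal C'=\{(\zeta_0,y)\in\mathbb X'\mid y\in D'\}.$$
For the unperturbed data, Lemma 12 and (9) give
$$D\doteq\Pi\mathcal C=\{(\xi,s)\mid\|\xi\|_\infty\le1,\ G(\xi)\le s\le\bar s\}.\tag{12}$$
We have $(1-C\gamma)\mathbb X\subseteq\mathbb X'\subseteq(1+C\gamma)\mathbb X$. By scaling trajectories, the same inclusions hold for $D$ and $D'$. In particular, any fixed compact subset of $\operatorname{int}D$ lies in $\operatorname{int}D'$ for small $\gamma$.

The two perturbed inequalities arising from $\tau(\zeta_0)\le\zeta_d$ read $\chi_-(y)\le\zeta_0\le\chi_+(y)$. Here $\chi_\pm$ are affine, with coefficients within $C\gamma$ of those of $\pm(1+\zeta_d)/2$. Put
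$$\Phi_\pm(y)\doteq\Pi(\chi_\pm(y),y),\qquad\Sigma\doteq\{(\xi,G(\xi))\mid\|\xi\|_\infty\le1-2^{-M}\}.$$
Fix a compact box $\mathcal R\subset(-1,1)^d\times(-\bar s,\bar s)$ with $\Sigma\subset\operatorname{int}\mathcal R$. For small $\gamma$ and $y\in\mathcal R$, the points $(\chi_\pm(y),y)$ and $(0,y)$ belong to $\mathbb X'$. Hence
$$\Phi_\pm(D'\cap\mathcal R)\subseteq D'.\tag{13}$$

Use the norm $\max_i2^{-i/d}|\zeta_i|+\alpha|s|$ for $y$. For $\gamma=0$, the linear parts of $\Phi_\pm$ multiply the first term by $2^{-1/d}\in(1/a,1)$ and replace $s$ by $(s+\zeta_d)/a$. Choose $\alpha>0$ small, and then $\gamma$ small. Both maps are then uniform contractions, and they multiply distances by at least $1/\tilde a$.

(*Boundary points.*) Call a word $\omega_1\cdots\omega_k$ of signs *allowed* if $\omega_j$ is a minus whenever $M$ divides $\lceil j/d\rceil$. Let $y^*$ be the lowest point of $D'$ over $\xi=0$, and put
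$$y_\omega\doteq\Phi_{\omega_k}\circ\dots\circ\Phi_{\omega_1}(y^*).$$
For $\gamma=0$ these points lie on the graph of $G$, by (9). Their coordinates form $d$ interleaved sequences, generated from $0$ by $t\mapsto\pm(1+t)/2$ with at most $M-1$ consecutive plus signs. So they lie in $\Sigma$. For small $\gamma$, contraction keeps every $y_\omega$ within $C\gamma$ of its unperturbed position.

We show by induction on the length that $y_\omega\in\partial D'$. Since $\psi$ is strictly increasing, $\Sigma-t_0b\subset\operatorname{int}D$ for some small $t_0>0$. Let $y=y_\omega\in\partial D'$. Then $y-t_0b\in\operatorname{int}D'$, and so $y+tb\notin\operatorname{int}D'$ for $t\ge0$. For $t<0$, the point $(\chi_\pm(y),y+tb)$ violates the inequality given by $\chi_\pm$.

Thus the fibre of $\Pi$ over $\Phi_\pm(y)$ misses $\operatorname{int}\mathcal C'$. Since $\operatorname{int}D'=\Pi(\operatorname{int}\mathcal C')$, (13) gives $\Phi_\pm(y)\in\partial D'$.

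(*Midpoints.*) Suppose that two allowed words end with different signs. Their unperturbed points have first coordinates at least $2^{-M}$ apart. By strict convexity of $g$, the midpoints of all such pairs in $\Sigma$ form a compact subset of $\operatorname{int}D$. Hence, for small $\gamma$, the perturbed midpoint is the centre of a ball in $D'$ of a fixed radius $\varrho$. Take $\varrho$ so small that the $2\varrho$-neighbourhood of $\operatorname{conv}\Sigma$ lies in $\mathcal R$.

Now take distinct allowed words of length $k$, and apply this observation at the last position where they differ. The remaining affine maps coincide. By (13), the final midpoint $\bar y$ is the centre of a ball of radius $\varrho\tilde a^{-k}$ in $D'\cap\mathcal R$. Therefore $(1+c\tilde a^{-k})(0,\bar y)\in\mathcal C'$.

(*Counting.*) Let $(1-\epsilon)\mathcal C'\subseteq\{x\mid Fx\le\mathbf 1\}\subseteq\mathcal C'$. Each $(0,y_\omega)$ lies on $\partial\mathcal C'$, so some row of $F$ is at least $1$ there. If one row serves two words of length $k$, it is at least $1$ at $(0,\bar y)$. This forces $(1-\epsilon)(1+c\tilde a^{-k})\le1$.

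For $\epsilon\le c\tilde a^{-k}$, with a smaller $c$, the rows are therefore distinct. If $Md$ divides $k$, there are $2^{k(1-1/M)}\ge\tilde a^{k\sigma'}$ allowed words. Taking the largest such $k$ proves the bound for small $\epsilon$, which suffices. ∎

## 5. Numerical implementation

Test (6) is a linear program:
$$\min_{x,\,t\ge0}\ t\qquad\text{s.t.}\quad x\in S_K,\quad f^\top x=1,\quad f'^\top x\le t\ \text{ for all previously kept }f'.$$
The row is kept exactly when the optimal value is below $1-\eta$. The labels of Lemma 9 serve only the analysis. Theorem 10 bounds the size of the result, while $S_K$ and the offline work may be larger. By Proposition 8, a weight $\beta=O(1+\rho^N/\epsilon)$ suffices in (3).

**Remark 16.** The QP form of (3) given in [1] has $\Theta(N+r)$ inequalities when $F$ has $r$ rows. For the systems of Theorem 14, the smallest such count is $\Theta(1+N+2^{-N}\epsilon^{-\sigma})$. As $\epsilon\to0$, this is $\Theta(\epsilon^{-\sigma})$ for each fixed horizon. Its minimum over $N$ is $\Theta(\log(1/\epsilon))$, and this order is reached at $N=\lceil\sigma\log_2(1/\epsilon)\rceil$.

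## 6. Application examples

### 6.1. Example 1: the logarithm is needed in the plane

Consider
$$x_1^+=2x_1-u,\qquad x_2^+=4x_2-3u,\qquad\|x\|_\infty\le1,\quad|u|\le1 .$$
The system is controllable, and $\mathcal C$ consists of the points $\sum_{k\ge0}u_k\,(2^{-k-1},\,3\cdot4^{-k-1})$ with $|u_k|\le1$.

Take $u_k=-1$ for $k<j$ and $u_k=1$ otherwise. This gives $p_j=(2t_j-1,\,2t_j^2-1)$, where $t_j=2^{-j}$. It is a boundary point, because it maximizes $\frac32t_jx_1-x_2$ over $\mathcal C$.

Let $(1-\epsilon)\mathcal C\subseteq\{x\mid Fx\le\mathbf 1\}\subseteq\mathcal C$. At each $p_j$ some row is at least $1$. Suppose that one row serves $p_i$ and $p_j$, where $i\ge1$ and $j\ge i+2$. The affine function
$$\Lambda(x)=(t_i+t_j)\frac{x_1+1}2-\frac{x_2+1}2-t_it_j$$
vanishes at $p_i$ and $p_j$, and satisfies $-1\le\Lambda(0)<0$ and $\Lambda(p_{i+1})\ge4^{-i}/8$.

Its zero line therefore meets $\mathcal C$ exactly in the chord $[p_i,p_j]$. Moreover, $p_{i+1}$ is a point of that chord multiplied by at least $1+4^{-i}/8$. Evaluating the row at $(1-\epsilon)p_{i+1}$ gives $\epsilon\ge4^{-i}/9$.

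So the points $p_i$ with $i$ odd and $4^{-i}>9\epsilon$ need distinct rows. With Theorem 10, $r_0(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.

### 6.2. Example 2: unit cubes with two inputs

For every $n\ge3$, the largest exponent also occurs with symmetric box constraints. Take $\sigma=d/2$. The formulas $g(t)=2t^2-2/3$ and $\psi(t)=t+t^2/2-1/6$ extend to $\mathbb R$. They still satisfy $g=\psi\circ\tau$, and $\psi$ increases on $[-1,\infty)$.

Add an input $v$ to (7) by changing two equations:
$$\zeta_0^+=\zeta_1-v,\qquad s^+=as-u-12v .$$
Impose
$$0\le\zeta_d+1\pm2\zeta_0\le4,\qquad-1\le\zeta_i\le3\ \ (0<i<d),\qquad-\bar s\le s\le27\bar s,$$
and $(u,v)\in[-1,3]\times[0,2]$. These sets are parallelotopes centred at the equilibrium
$$\zeta_0=0,\qquad\zeta_1=\dots=\zeta_d=u=v=1,\qquad s=13\bar s .$$
Affine changes of state and input coordinates thus give a controllable system (1) in which $\mathbb X$ and $\mathbb U$ are unit cubes.

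An admissible transition has $u\ge\tau(\zeta_1-v)$, and hence
$$E(x^+)\le aE(x)+g(\zeta_1)-g(\zeta_1-v)-12v\le aE(x).$$
So the new maximal set lies in $\{E\ge0\}$. The choice $v=0$ shows that it contains the set of Lemma 12.

Any polytope admissible for $r_0(\epsilon)$ therefore has points within $C\epsilon$ of $(\pm(1+\zeta_d)/2,\,\xi,\,G(\xi))$ whenever $\|\xi\|_\infty\le3/4$. For small $\epsilon$, Lemma 13 applies to its slice $\zeta_0=0$. Together with Theorem 10, this gives $r_0(\epsilon)=\Theta(\epsilon^{-(n-2)/2})$.

### 6.3. Further discussion: coupled constraints

Theorem 10 needs the product form $\mathbb X\times\mathbb U$. To see this, take $\sigma=d/2$ and delete $\zeta_0$ from (7). Impose $\|\xi\|_\infty\le1$, $|s|\le\bar s$ and the joint constraint
$$2|\zeta_1|-1\le u\le1 .$$
The resulting system is controllable and has order $n=d+1$. Its constraints form a polytope with the origin in its interior.

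The proof of Lemma 12 shows that its maximal set is $D$ in (12). By Lemma 13, every polytope between $(1-\epsilon)D$ and $D$ has at least $c\epsilon^{-(n-1)/2}$ facets. With coupled constraints, the exponent for arbitrary convex bodies is thus attained for every $n\ge2$.

## 7. Conclusions

For separate polytopic constraints and under Assumption 1, the worst-case size of a PCLF with relative accuracy $\epsilon$ is of order $\log(1/\epsilon)$ in the plane and $\epsilon^{-(n-2)/2}$ in higher dimension, with system-dependent constants. One pass of linear programs over the output of the standard recursion meets these bounds.

Both examples of [1] are planar, and so have at most logarithmic growth. From order three on, polynomial growth occurs on open sets of data. In the family of Theorem 14, $N$ steps of horizon divide the required number of facets by $2^N$, up to constants, until a bounded number remains.

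The lower bounds concern terminal sets given by inequalities in the state alone. They do not cover descriptions with auxiliary variables. We leave open whether $\log r_0(\epsilon)/\log(1/\epsilon)$ converges for every system, and how to compute its limit from the data.

## References

[1] S. Grammatico, G. Pannocchia, Linear model predictive control based on polyhedral control Lyapunov functions: theory and applications, arXiv:1208.2429 (2012).

[2] J. B. Rawlings, D. Q. Mayne, *Model Predictive Control: Theory and Design*, Nob Hill, 2009.

[3] F. Blanchini, Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions, IEEE Trans. Automat. Control 39 (1994) 428–433.

[4] M. Cwikel, P.-O. Gutman, Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states, IEEE Trans. Automat. Control 31 (1986) 457–459.

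[5] M. Schulze Darup, M. Cannon, On the computation of λ-contractive sets for linear constrained systems, arXiv:1606.02919 (2016).

[6] Z. Liu, N. Ozay, On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems, arXiv:2207.04726 (2022).

[7] M. Rungger, P. Tabuada, Computing robust controlled invariant sets of linear systems, IEEE Trans. Automat. Control 62 (2017) 3665–3670.

[8] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[9] E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975) 852–853.

[10] N. Athanasopoulos, G. Bitsoris, M. Lazar, Construction of invariant polytopic sets with specified complexity, Int. J. Control 87 (2014) 1681–1693.

[11] B. Houska, M. A. Müller, M. E. Villanueva, Polyhedral control design: theory and methods, arXiv:2412.13082 (2024).

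[12] T. Anevlavis, Z. Liu, N. Ozay, P. Tabuada, Controlled invariant sets: implicit closed-form representations and applications, arXiv:2107.08566 (2021).

[13] M. E. Villanueva, B. Houska, Verifying control invariance of H-polytopes is coNP-complete, arXiv:2610.36773 (2026).

[14] A. A. Ahmadi, R. M. Jungers, Lower bounds on complexity of Lyapunov functions for switched linear systems, Nonlinear Anal. Hybrid Syst. 21 (2016) 118–129.

[15] M. Hata, M. Yamaguti, The Takagi function and its generalization, Japan J. Appl. Math. 1 (1984) 183–199.

[16] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.

[17] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[18] K. Nishimura, M. Yano, Chaotic solutions in dynamic linear programming, Chaos Solitons Fractals 7 (1996) 1941–1953.

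[19] M. Schulze Darup, M. Mönnigmann, On general relations between null-controllable and controlled invariant sets for linear constrained systems, Proc. 53rd IEEE Conf. Decision and Control (2014) 6323–6328.
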